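# On the Worst-Case Regret of Last-Block Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling bandit algorithms are asymptotically optimal in exponential families without knowing the family, but their guarantees concern one fixed instance. We study the worst-case regret of LB-SDA, the last-block algorithm analyzed by Baudry, Russac and Cappé (2021). Our main tool bounds the probability that a stochastically dominant arm is under-sampled, independently of the reward distributions. It implies that LB-SDA has the minimax rate $\sqrt T$ for sub-Gaussian rewards of unknown scale, and the rate $T^{1/p}$, up to logarithms, under an unknown moment of order $p\in(1,2]$. If the leader is re-elected only when its number of pulls has doubled, the sub-Gaussian worst-case regret with $K$ arms is exactly of order $\sqrt{KT\log K}$, and asymptotic optimality is preserved. In contrast, polylogarithmic memory, which is asymptotically free, makes the worst-case regret almost linear.

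## 1. Introduction

In a stochastic bandit problem, a learner pulls one of $K$ arms at each step, sees only the reward of that arm, and competes with the arm of largest mean. There are two standard benchmarks. On a fixed instance, the regret is compared with the logarithmic bound of Lai and Robbins (1985). Uniformly over instances, it is compared with the minimax rate $\sqrt{KT}$. MOSS attains the second benchmark (Audibert and Bubeck, 2009), and kl-UCB++ attains both (Ménard and Garivier, 2017). The former needs the scale of the rewards, and the latter needs their family.

Subsampling algorithms need neither. They compare the rewards of a rarely pulled arm with equally many rewards of a frequently pulled one. The idea goes back to BESA (Baransi et al., 2014). Asymptotic optimality in every one-parameter exponential family was proved for SSMC by Chan (2020), for random blocks by Baudry et al. (2020), and for the last block (LB-SDA) by Baudry et al. (2021). These analyses fix the distributions and let $T$ grow. To our knowledge, no gap-free regret bound is available for any of these algorithms.

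It is not clear that a good bound should exist, because LB-SDA is invariant under rescaling of the rewards. For bounded rewards of unknown range, a $\sqrt T$ guarantee rules out logarithmic regret (Hadiji and Stoltz, 2023). For heavy tails, the minimax rate cannot be attained when the moment parameters are unknown (Genalti et al., 2024; Genalti and Metelli, 2026). Some further assumption is needed, such as the sign condition on the tail of the best arm used by Huang et al. (2022).

**Scope and contributions.** We assume that the best arm stochastically dominates the others. This holds in every one-parameter exponential family and every location family.

Our first contribution is a distribution-free exploration bound. Up to logarithms and a factor depending on $K$, the best arm has at most $n$ pulls when the leader has $a$ pulls with probability $O(n/a)$. This requires no moment condition and no forced exploration.

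We then derive worst-case regret bounds for LB-SDA and for a variant with dyadic elections of the leader, LB-SDA-D. The variant is asymptotically optimal in all exponential families and has worst-case regret of order exactly $\sqrt{KT\log K}$. This is the rate of Thompson sampling with Gaussian priors (Agrawal and Goyal, 2017), obtained here with no knowledge of the family or the scale. For LB-SDA itself, our sub-Gaussian bound is optimal in $T$, but we do not determine the exact dependence on $K$.

Finally, we show that the limited-memory version of LB-SDA needs to store $T^{1-o(1)}$ rewards to have worst-case regret $T^{1/2+o(1)}$.

## 2. Preliminaries

**Model.** There are $K\ge2$ arms. Arm $k$ has i.i.d. rewards $(Y_{k,i})_{i\ge1}$ with law $\nu_k$, independently across arms. We write
$$S_{k,n}=\sum_{i\le n}Y_{k,i},\qquad B_{k,v}(b)=S_{k,v}-S_{k,v-b}.$$
Thus $B_{k,v}(b)$ is the sum of the last $b$ among the first $v$ rewards. When the means $\mu_k$ exist, arm 1 is optimal, $\Delta_k=\mu_1-\mu_k$, and $W_{k,n}=S_{k,n}-n\mu_k$. If $A_t$ is the $t$-th arm pulled, the regret is $\mathcal R_T=\mathbb E\sum_{t\le T}\Delta_{A_t}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

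**Dominant arm.** Arm 1 is *dominant* if $\mathbb P(Y_{1,1}>x)\ge\mathbb P(Y_{k,1}>x)$ for all $x$ and $k$. The other arms need not be comparable with each other, and they may have the same law as arm 1.

**Minimax lower bound.** For every algorithm and every $T\ge K-1$, some instance with unit-variance Gaussian arms and means in $[0,1]$ satisfies
$$\mathcal R_T\ge\sqrt{(K-1)T}/27 \tag{1}$$
(Lattimore and Szepesvári, 2020, Theorem 15.2).

## 3. Exploration in LB-SDA

### 3.1 Last Block Sampling and Elections

The algorithm proceeds in rounds. Let $N_k$ be the current number of pulls of arm $k$, and call $v=\max_kN_k$ the *level* of the round.

> **Algorithm 1.** *Input:* a set $\mathcal E$ of election levels and a nondecreasing function $f\ge0$.
>
> In round 1, pull each arm once. In round $r\ge2$, at level $v$:
> 1. If $v\in\mathcal E$, elect as leader $\ell$ the arm with the largest sum of rewards among those with $v$ pulls, breaking ties at random. Otherwise keep the leader.
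> 2. An arm $k$ with $N_k<v$ wins if $N_k\le f(r)$ or $S_{k,N_k}\ge B_{\ell,v}(N_k)$.
> 3. Pull all winning arms. If there is none, pull the leader.

We consider two choices of $\mathcal E$, and attach to each a constant $\kappa$ used only in the analysis.

| Algorithm | $\mathcal E$ | $\kappa$ |
|---|---|---|
| LB-SDA | all positive integers | $K^4$ |
| LB-SDA-D | $\{1,2,4,8,\dots\}$ | $1$ |

Baudry et al. (2021) take $f(r)=\sqrt{\log r}$. We also allow $f=0$. In step 2, a challenger with as many pulls as the leader never wins. This differs from their pseudo-code only when such a challenger has exactly the leader's sum or is subject to forced exploration. It is the rule of Chan (2020), and it is implicit in the identity for $W_r$ in their Appendix A.

The leader always has $v$ pulls, and a level ends exactly when the leader is pulled. Let $\ell_v$ be the leader in the last round of level $v$, and let $n_v$ be the number of pulls of arm 1 at the start of that round. The sequence $(n_v)$ is nondecreasing. Nobody wins in that round, so
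$$n_v<v\quad\Longrightarrow\quad S_{1,n_v}<B_{\ell_v,v}(n_v)\ \text{ and }\ n_v>f(v). \tag{2}$$
Let $\mathcal F_v$ be generated by the tie-breaking variables and the first $v$ rewards of every arm, observed or not. Both $\ell_v$ and $n_v$ are $\mathcal F_v$-measurable.

### 3.2 A Distribution-Free Bound

**Theorem 1 (Exploration of a dominant arm).** *Assume that arm 1 is dominant. Let $a$ be a power of two and $n\ge1$ an integer such that $\lambda=a/(\kappa n)\ge2$. For both algorithms and any $f$,*
$$\mathbb P(n_a\le n)\le C\,\frac{(\log\lambda)^2}{\lambda}.$$

The power of $\lambda$ cannot be improved. Take two identical atomless arms and $f=0$. Then $n_a=1$ exactly when $Y_{1,1}$ is below the first $a$ rewards of arm 2, which has probability $1/(a+1)$.

**Proof sketch.** Earlier analyses wait for a fresh block of the leader for each size $b$ of the challenger's history. This spends order $n^2$ levels to give arm 1 its first $n$ pulls, whereas a $\sqrt T$ bound allows only order $n$. We use the fact that last blocks are nested. One poor stretch of the leader's rewards can lose the duels for a whole interval of sizes.

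A *$\pi$-fence* is a function $g$ on an interval $I$ of positive integers such that
$$\mathbb P\big(S_{k,b}\le g(b)\text{ for all }b\in I\big)\ge\pi\quad\text{for every }k\ne1.$$
Its *risk* is $\mathbb P(S_{1,b}<g(b)\text{ for some }b\in I)$. A level $v>\max I$ *opens* the fence if $\ell_v=1$, or if $B_{\ell_v,v}\le g$ on $I$. By (2),
$$v\text{ opens the fence and }S_{1,b}\ge g(b)\text{ on }I\quad\Longrightarrow\quad n_v\notin I. \tag{3}$$
The first step is that every random walk has wide fences with risk comparable to $\pi$.

**Lemma 1.** *Let $(S_b)$ be the partial sums of any i.i.d. real sequence. Let $\pi\in(0,1/2)$, and let $n,d\ge1$ and $h\ge0$ be integers with $dh\le n$. There is a function $g$ on $I=\{n,\dots,n+h\}$ such that*
$$\mathbb P(\forall b\in I:S_b\le g(b))\ge\pi,\qquad \mathbb P(\exists b\in I:S_b<g(b))\le32\pi+2e^{-d/32}.$$

Apply the lemma to a dominant arm 1. A monotone coupling of the rewards shows that $g$ is then a $\pi$-fence.

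The second step is that fences are opened quickly.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $a$ be a power of two, $m<a/2$, and $w=\lceil C_0\kappa m/\pi\rceil$. Consider a $\pi$-fence on $I\subset[1,m]$. If $a/2\le v$ and $v+w<a$, then, given $\mathcal F_v$, some level in $[v,v+w]$ opens the fence with probability at least $1/2$.*

This is easy for LB-SDA-D. Under LB-SDA, a leader that starts a poor block may be overtaken before completing it. We control this through the sign changes of the walks $S_{i,\cdot}-S_{j,\cdot}$, which is the source of the factor $K^4$. Complete proofs are in Appendix A.

## 4. Regret Analysis

### 4.1 Worst-Case Regret

Let $F_T=(1+f(T))\sum_k\Delta_k$, which bounds the cost of the initial and forced pulls.

**Theorem 2 (Gap-free upper bounds).** *Assume that arm 1 is dominant and $T\ge K$. Both algorithms satisfy the following.*

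*(a) If $\mathbb Ee^{t(Y_{k,1}-\mu_k)}\le e^{\sigma^2t^2/2}$ for all $k$ and $t$, then*
$$\mathcal R_T\le C\sigma\sqrt{\kappa KT\log K}+F_T.$$

*(b) If $\mathbb E|Y_{k,1}-\mu_k|^p\le\sigma^p$ for all $k$, then*
$$\mathcal R_T\le F_T+C_{p,K}\,\sigma\times\begin{cases}\sqrt T&\text{if }p>2,\\ T^{1/p}(\log T)^2&\text{if }1<p\le2,\end{cases}$$
*where $C_{p,K}$ depends only on $p$ and $K$, and polynomially on $K$.*

The algorithms know neither $\sigma$ nor $p$, and they use plain sums. The exponent $1/p$ is optimal by the lower bound of Bubeck et al. (2013), whose two-point instances have a dominant arm.

Dominance cannot simply be dropped. Let arm 1 be Bernoulli with mean $3/4$, and let arm 2 always pay $1/2$. If the first $\lfloor f(T)\rfloor+1$ rewards of arm 1 are zero, it gets no further pull before time $T$. For $f(r)=\sqrt{\log r}$, the regret is therefore $T^{1-o(1)}$.

**Regret decomposition.** A pull that is neither initial nor forced is of one of two kinds. If the gap of the pulled arm is at most twice that of the leader, we bound the leader's gap using Theorem 1. Otherwise the arm has beaten a much better leader. The total cost of these pulls is bounded, path by path, by $8K$ times the largest fluctuation of a sum of about $T/K$ consecutive rewards. The details are in Appendix B.

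The factor $\sqrt{\log K}$ is a real cost of last-block duels.

**Theorem 3 (Lower bound).** *For both algorithms, any $f$, and $T\ge K\log K$, some instance with unit-variance Gaussian arms and means in $[0,1]$ has $\mathcal R_T\ge c\sqrt{KT\log K}$.*

Up to the term $F_T$, this determines the worst-case regret of LB-SDA-D within an absolute constant. For LB-SDA, the factor in front of $\sqrt T$ lies between $c\sqrt{K\log K}$ and $CK^{5/2}\sqrt{\log K}$.

### 4.2 Asymptotic Optimality

Dyadic elections cost nothing asymptotically. Write $\mathrm{kl}(x,y)$ for the Kullback–Leibler divergence between the members of an exponential family with means $x$ and $y$.

**Theorem 4 (Asymptotic optimality of LB-SDA-D).** *Let the arms have densities $e^{\theta_kx-\Psi(\theta_k)}$ with respect to a common measure, with each $\theta_k$ interior to the natural parameter set. Assume that the best arm is unique, and take $f(r)=\sqrt{\log r}$. Then*
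$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le\sum_{k\ne1}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_1)}.$$

The proof in Appendix B also covers LB-SDA, for which the result is due to Baudry et al. (2021).

### 4.3 Memory-Limited LB-SDA

In LB-SDA-LM, the duel of arm $k$ in round $r$ uses only the last $\min(N_k,m_r)$ rewards of each side, for a nondecreasing sequence of positive integers $(m_r)$. Baudry et al. (2021) show that asymptotic optimality is preserved whenever $m_r/\log r\to\infty$. The worst-case guarantee is not preserved.

**Theorem 5 (Worst-case cost of limited memory).** *For $T$ above an absolute constant, any $(m_r)$ and any $f$, there are two unit-variance Gaussian arms with means in $[0,1]$ on which LB-SDA-LM has*
$$\mathcal R_T\ge\frac{T}{\sqrt{m_T}\,(\log T)^{11}}.$$

For $m_r$ of order $(\log r)^2$, the worst-case regret is thus linear up to logarithms. With full memory and $f(r)=\sqrt{\log r}$, it is $O(\sqrt T)$ on the same class.

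## Organization of the appendix

- Appendix A proves Theorem 1 and its lemmas.
- Appendix B proves the upper bounds, Theorems 2 and 4.
- Appendix C proves the lower bounds, Theorems 3 and 5.

## A. Analysis of Exploration

### A.1 Proof of Theorem 1

We first chain several fences.

**Lemma 3.** *Let $a,m,\pi,w$ be as in Lemma 2. Partition the integers in $(m',m]$ into at most $d$ intervals, each carrying a $\pi$-fence. If $a/2\le v$ and $v'=v+8dw<a$, then*
$$\mathbb P(n_v>m',\ n_{v'}\le m)\le e^{-2d}+\text{the sum of the risks}.$$

*Proof.* Consider the $8d$ trials $[v+(i-1)w,\,v+iw]$. Each trial targets the leftmost fence on which no earlier trial has succeeded, and succeeds if one of its levels opens that fence. When no fence remains, it succeeds by convention.

By Lemma 2, the number of successes dominates a $\mathrm{Bin}(8d,1/2)$ variable. By Hoeffding's inequality, it is less than $d$ with probability at most $e^{-2d}$. Otherwise the fences are opened from left to right. If also $n_v>m'$ and arm 1 falls below no fence, repeated use of (3) gives $n_{v'}>m$. ∎

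We now prove the theorem. By enlarging $C$, we may assume that $\lambda$ exceeds any given absolute constant. Put $L_j=\lfloor2^{-j}n\rfloor$. For each $j\ge0$ with $L_j\ge1$, set
$$\lambda_j=2^{j/2}\lambda,\qquad d_j=\lceil32\log\lambda_j\rceil,\qquad\pi_j=128\,C_0d_j/\lambda_j.$$
For large $\lambda$, we have $n<a/2$ and $\pi_j<1/2$ for all $j$.

Let $h_j=\lfloor(L_{j+1}+1)/d_j\rfloor$. The range $(L_{j+1},L_j]$ contains at most $L_{j+1}+1<d_j(h_j+1)$ integers. It therefore splits into at most $d_j$ intervals of at most $h_j+1$ integers, each starting at a point at least $d_jh_j$. Lemma 1 equips each interval with a $\pi_j$-fence of risk at most $32\pi_j+2/\lambda_j$.

The number of levels that Lemma 3 uses for this range is
$$8d_j\lceil C_0\kappa L_j/\pi_j\rceil\le\kappa L_j\lambda_j/8\le2^{-j/2}a/8.$$
These numbers sum to less than $a/2$. We can thus apply Lemma 3 to the ranges one after another, in decreasing order of $j$, starting at level $a/2$ and finishing before level $a$. Since $n_{a/2}\ge1$,
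$$\mathbb P(n_a\le n)\le\sum_j\Big(e^{-2d_j}+d_j\big(32\pi_j+2/\lambda_j\big)\Big)\le C\sum_{j\ge0}\frac{(\log\lambda_j)^2}{\lambda_j}\le C\frac{(\log\lambda)^2}{\lambda}.\qquad∎$$

### A.2 Proof of Auxiliary Results

**Proof of Lemma 1.** Choose quantiles $x$ and $u$ such that
$$\mathbb P(S_n<x)\le2\pi\le\mathbb P(S_n\le x),\qquad\mathbb P(S_h>u)\le\tfrac14\le\mathbb P(S_h\ge u).$$
If $h=0$, take $g(n)=x$. Otherwise let $\mathrm{med}_j$ be a median of $S_j$, with $\mathrm{med}_0=0$, and set
$$g(n+j)=x+u-\mathrm{med}_{h-j},\qquad0\le j\le h.$$

We use Lévy's median argument twice. At the first $j\le h$ with $S_j>u-\mathrm{med}_{h-j}$, the remaining $h-j$ increments sum to at least their median with probability at least $1/2$, and then $S_h>u$. Such a $j$ therefore exists with probability at most $2\,\mathbb P(S_h>u)\le1/2$. Apply this to the increments after time $n$, which are independent of $\{S_n\le x\}$. This proves the first claim.

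The same argument in the opposite direction gives
$$\mathbb P(\exists b\in I:S_b<g(b))\le2\,\mathbb P(S_{n+h}<x+u).$$
Among the first $n+h$ increments, fix $d$ disjoint groups of size $h$. Let $V$ count the groups whose sum is at least $u$. Hoeffding's inequality gives $\mathbb P(V<d/8)\le e^{-d/32}$.

If $S_{n+h}<x+u$, deleting a group counted by $V$ leaves $n$ increments with sum less than $x$. For each fixed group, the latter event has probability at most $2\pi$. Hence
$$\mathbb E\big[V\,\mathbf 1\{S_{n+h}<x+u\}\big]\le2\pi d.$$
It follows that $\mathbb P(S_{n+h}<x+u)\le16\pi+e^{-d/32}$, which proves the second claim. ∎

Lemma 2 needs a bound on sign changes that is uniform in the step law, the starting point and the time scale. Single-step level crossings of general walks were studied by Siegmund-Schultze and von Weizsäcker (2007). We derive the form we need from classical duality and renewal arguments (Feller, 1971, Chapter XII). Signs take values in $\{-1,0,1\}$.

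**Lemma 4.** *Let $Z$ be a real random walk with i.i.d. increments and any starting point. For integers $H,s\ge1$,*
$$\sum_{t=0}^{sH-1}\mathbb P\big(\operatorname{sign}Z\text{ is not constant on }[t,t+H]\big)\le408\,H\sqrt s.$$

*Proof. Step 1: walks with large steps.* Let $X$ be a random walk from $0$ whose step $\xi$ satisfies $|\xi|\ge y>0$. We claim that every half-open interval $J$ of length $y/2$ satisfies
$$\sum_{0\le i<n}\mathbb P(X_i\in J)\le4\sqrt n. \tag{4}$$
Let $p_i^+$ and $p_i^-$ be the probabilities that $X_0,\dots,X_i$ are all nonnegative and all nonpositive, respectively. By time reversal, $X_i$ is a maximum of $X_0,\dots,X_t$ with probability $p_i^+p_{t-i}^-$. Thus $\sum_{i\le t}p_i^+p_{t-i}^-\ge1$. Summing over $t<n$ gives
$$\Big(\sum_{i<n}p_i^+\Big)\Big(\sum_{i<n}p_i^-\Big)\ge n.$$
Replacing $X$ by $-X$ if necessary, assume that $\sum_{i<n}p_i^+\ge\sqrt n$.

Let $e_i=\mathbb P(X_j\ge y/2\text{ for }1\le j\le i)$, with $e_0=1$. Let $U(z)$ be the expectation of the first time $X$ falls below $-z$, truncated at $n-1$. The strong Markov property gives $U(z)\le2U(z/2)$. Conditioning on the first step,
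$$\sum_{i<n}p_i^+=1+\mathbb E[U(\xi);\xi\ge y],\qquad\sum_{i<n}e_i=1+\mathbb E[U(\xi-y/2);\xi\ge y].$$
Since $\xi-y/2\ge\xi/2$ when $\xi\ge y$, we get $\sum_{i<n}e_i\ge\sqrt n/2$.

For fixed $t$, the events $\{X_i\in J,\ X_j-X_i\ge y/2\text{ for }i<j\le t\}$, $i\le t$, are disjoint. Thus $\sum_{i\le t}\mathbb P(X_i\in J)\,e_{t-i}\le1$. Summing over $t<2n$ gives $\big(\sum_{i<n}\mathbb P(X_i\in J)\big)\big(\sum_{i<n}e_i\big)\le2n$, which proves (4).

*Step 2: occupation times.* Let $\rho=\max_{t\le H}|Z_t-Z_0|$, $\beta(x)=\mathbb P(\rho\ge x)$ and $n=sH$. For $x>0$ with $\beta(x)>0$, we claim that
$$G(x):=\sum_{t<n}\mathbb P(|Z_t|\le x)\le204\,H\sqrt{s/\beta(x)}. \tag{5}$$
Cut the walk into pieces $[\tau_i,\tau_{i+1})$, where $\tau_0=0$ and $\tau_{i+1}$ is the first time after $\tau_i$ at distance at least $x/2$ from $Z_{\tau_i}$. Any $H$ consecutive steps end the current piece with probability at least $\beta(x)$. Hence $\theta:=\mathbb E\min(\tau_1,n)\le H/\beta(x)$.

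Group the pieces into batches of $j=\lceil n/\theta\rceil\le2n/\theta$. A piece that visits $[-x,x]$ starts in $(-3x/2,3x/2)$, which is covered by 12 half-open intervals of length $x/4$. Apply (4) to the walk $(Z_{\tau_i})$ with $y=x/2$. Given the past, a batch contains on average at most $48\sqrt j$ pieces starting there. The length of a piece is independent of its starting point, so the batch contributes on average at most $48\theta\sqrt j$ visits before time $n$.

By Wald's identity for the truncated lengths, the expected number of pieces starting before time $n$ is at most $2n/\theta$. The expected number of batches starting before time $n$ is then at most 3. Therefore $G(x)\le144\sqrt{2n\theta}$, which gives (5).

*Step 3: sign changes.* The variable $\rho_t=\max_{u\le H}|Z_{t+u}-Z_t|$ has the law of $\rho$ and is independent of $Z_t$. A sign change on $[t,t+H]$ requires $\rho_t>0$ and $|Z_t|\le\rho_t$. The sum in the lemma is thus at most $\mathbb E[G(\rho);\rho>0]$. Finally, $\mathbb P(\beta(\rho)\le z)\le z$ for $z\in[0,1]$, so $\mathbb E[\beta(\rho)^{-1/2}]\le2$. Now apply (5). ∎

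**Proof of Lemma 2.** We condition on $\mathcal F_v$ throughout. Let $H=m\lceil3/\pi\rceil\le4m/\pi$, and call a range of levels $[u,u+H]$ a *period*. A period is *favourable* if $\ell_u=1$, or if $B_{\ell_u,u'}\le g$ on $I$ for some $u'\in\{u+m,u+2m,\dots,u+H\}$. These blocks are disjoint and use only rewards of index greater than $u$. Given $\mathcal F_u$, a period is therefore favourable with probability at least $1-e^{-3}>0.95$.

Under LB-SDA-D, $\ell_{u'}=\ell_v$ for $v\le u'<a$, so the single period $[v,v+H]$ suffices.

Under LB-SDA, take $s$ consecutive periods starting at $v+o$, where $0\le o<H$. Let $c_q$ be the number of ordered pairs $(i,j)$ for which the sign of $S_{i,\cdot}-S_{j,\cdot}$ is not constant on period $q$. By Lemma 4 and averaging over $o$, we can fix $o$ so that
$$\mathbb E\sum_qc_q\le408K^2\sqrt s.$$

At level $u$ with leader $\ell$, consider the set $\{j:S_{j,u}>S_{\ell,u}\}$, defined using unobserved rewards as well. Follow it through a period, from the last round of its first level to the last round of its last level.

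- At an election, the leader's sum cannot decrease, so the set can only shrink. It shrinks strictly if the new leader has a strictly larger sum. Call this a *strict takeover*.
- When the level increases under leader $i$, an arm $j$ can enter the set only if the sign of $S_{i,\cdot}-S_{j,\cdot}$ changes.

The size of the set thus grows by at most $c_q$ over period $q$. It falls by at least one if $c_q=0$ and a strict takeover occurs. As the size stays in $[0,K]$, there are at most $K+\sum_qc_q$ periods of the latter kind.

Call a period *calm* if $c_q=0$ and it has no strict takeover. At most $K+2\sum_qc_q$ periods are not calm. In a calm period $[u,u+H]$, successive leaders have equal sums at one level, hence at all levels of the period. They therefore have the same rewards at all indices in $(u,u+H]$. Consequently, a calm and favourable period contains a level that opens the fence.

The expected number of other periods is at most $0.05s+K+816K^2\sqrt s$. This is at most $s/2$ when $s$ is a large enough absolute multiple of $K^4$. By Markov's inequality, all $s$ periods fail with probability at most $1/2$. They occupy at most $(s+1)H\le C_0K^4m/\pi$ levels. ∎

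## B. Upper Bounds on the Regret

For a power of two $a$, define
$$\varepsilon(n)=\max_k\sup_{b\ge n}\frac{|W_{k,b}|}b,\qquad\varepsilon_a(n)=\max_k\max_{n\le b\le a}\frac{|W_{k,a}-W_{k,a-b}|}b.$$
By time reversal, $\varepsilon_a(n)$ is stochastically smaller than $\varepsilon(n)$.

We always have $S_{1,n_a}\le B_{\ell_a,a}(n_a)$. This follows from (2) if $n_a<a$, and from the election at level $a$ if $n_a=a$. Centering both sides gives
$$\Delta_{\ell_a}\le\varepsilon(n_a)+\varepsilon_a(n_a). \tag{6}$$
Call *epoch $a$* the rounds at levels $a+1,\dots,2a$, and attach the single round at level 1 to epoch 1. The first leader of epoch $a$ is $\ell_a$, and the epoch contains at most $3Ka$ pulls.

### B.1 Proof of Theorem 2

**Concentration.** Let $m=\lceil T/K\rceil$ and
$$\omega(b)=\max\{|W_{k,v}-W_{k,u}|:\ k\le K,\ 0\le u\le v\le T,\ v-u\le b\}.$$
Each interval of length at most $m$ in $[0,T]$ lies in $[im,(i+2)m]$ for some $0\le i<K$. Hence $\omega(m)$ is at most twice the maximum of $K^2$ variables, each distributed as some $\max_{b\le2m}|W_{k,b}|$.

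Apply Doob's inequalities to the martingales $W_{k,b}$ and the reverse martingales $W_{k,b}/b$. With $\gamma=\min(1/2,1-1/p)$, we get
$$\|\varepsilon(n)\|_p\le An^{-\gamma},\qquad\mathbb E\,\omega(m)\le Am^{1-\gamma}. \tag{7}$$
In case (a), the Chernoff bound gives (7) with $p=4$ and $A=C\sigma\sqrt{\log K}$. In case (b), the Marcinkiewicz–Zygmund bound $\|W_{k,n}\|_p\le C_p\sigma n^{1-\gamma}$ gives (7) with $A=C_p\sigma K^{2/p}$.

**Initial and forced pulls.** Each arm has at most $1+f(T)$ such pulls, for a total cost of at most $F_T$. We split the remaining pulls according to the pulled arm $k$ and the current leader $\ell$.

**Pulls with $\Delta_k>2\Delta_\ell$.** Arm $k$ has won a duel with some number $b\ge1$ of rewards, at a level $v\le T$. Hence
$$b\Delta_k/2\le b(\mu_\ell-\mu_k)\le W_{k,b}-(W_{\ell,v}-W_{\ell,v-b})\le2\omega(b).$$
Let $b_k$ be the largest such $b$ among the first $T$ pulls, or $0$ if there is none. Arm $k$ has at most $b_k$ pulls of this kind, and $\sum_kb_k\le T$. Splitting intervals gives $\omega(b)\le(1+b/m)\,\omega(m)$. The total cost is therefore at most
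$$\sum_kb_k\Delta_k\le4\sum_k\omega(b_k)\le8K\omega(m).$$
By (7), its expectation is at most $16AK^\gamma T^{1-\gamma}$.

**Pulls with $\Delta_k\le2\Delta_\ell$.** These include all pulls of the leader. Split (6) over the events $2^{-j}a\le n_a<2^{1-j}a$ and apply Hölder's inequality:
$$\mathbb E\Delta_{\ell_a}\le2Aa^{-\gamma}\sum_{j=0}^{\log_2a}2^{j\gamma}\,\mathbb P(n_a\le2^{1-j}a)^{1-1/p}.$$
The terms with $2^j<4\kappa$ sum to at most $C_p\kappa^\gamma$. For the others, Theorem 1 applies with $\lambda=2^{j-1}/\kappa$ and bounds the term by
$$C\kappa^\gamma\lambda^{\gamma-1+1/p}(\log\lambda)^{2-2/p}.$$
If $p>2$, the power of $\lambda$ is negative and these terms sum to at most $C_p\kappa^\gamma$. If $p\le2$, the power is zero and each term is at most $C\kappa^\gamma\log(2a)$. For $a\le T$, we obtain
$$\mathbb E\Delta_{\ell_a}\le C_pAQ\,(\kappa/a)^\gamma,$$
where $Q=1$ if $p>2$ and $Q=(\log T)^2$ otherwise.

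Let $D_a$ be the largest gap of a leader in epoch $a$. We claim that
$$D_a\le\Delta_{\ell_a}+2\kappa^{1/4}\varepsilon(a).$$
Under LB-SDA-D, any new leader in the epoch has a sum at level $2a$ at least that of $\ell_a$, which proves the claim. Under LB-SDA, each change of leader from $i$ to $j$ satisfies $\mu_j\ge\mu_i-2\varepsilon(a)$. After erasing loops from the sequence of leaders, any leader is reached from $\ell_a$ in at most $K-1$ such changes, which again proves it.

The expected cost of these pulls is thus at most
$$2\sum_{a=2^i\le T}\min(T,3Ka)\,\mathbb ED_a\le C_pA\,(Q\kappa^\gamma+\kappa^{1/4})\,K^\gamma T^{1-\gamma},$$
by summing the two geometric series on either side of $a=T/K$. Adding the three costs and substituting $A$ proves (a) and (b). ∎

### B.2 Proof of Theorem 4

Here constants may depend on the instance. Let arm 2 be a second-best arm. It stochastically dominates all other suboptimal arms.

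**The leader is rarely suboptimal.** We show that $\mathbb P(\ell_a\ne1)=o(1/a)$ along powers of two. Take $m=\lceil C_1\log a\rceil$ with $C_1\ge1$ large. By the Chernoff bound,
$$\mathbb P\big(\varepsilon(m)+\varepsilon_a(m)\ge\Delta_2\big)=O(a^{-2}).$$
By (6), it remains to bound $\mathbb P(n_a\le m)$.

Put $m'=\lfloor f(a/2)\rfloor$ and $\pi=64C_0\kappa m^2/a$. For large $a$, (2) gives $n_{a/2}>m'$. For each $b\in(m',m]$, choose $g(b)$ with
$$\mathbb P(S_{2,b}<g(b))\le\pi\le\mathbb P(S_{2,b}\le g(b)).$$
This is a $\pi$-fence on the single point $b$.

We bound its risk by the likelihood-ratio argument of Chan (2020). The density of $\nu_1^{\otimes b}$ with respect to $\nu_2^{\otimes b}$, at a sample with mean $x$, is $e^{b\varphi(x)}$. Here
$$\varphi(x)=(\theta_1-\theta_2)x-\Psi(\theta_1)+\Psi(\theta_2)$$
is increasing, and $\varphi(\mu_2)=-\mathrm{kl}(\mu_2,\mu_1)<0$. Fix $x>\mu_2$ with $\eta=-\varphi(x)>0$. For large $a$, the law of large numbers gives $g(b)\le bx$ for all $b\in(m',m]$. The risk is then at most $\pi e^{-\eta b}$.

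Lemma 3 with $d=m$ uses at most $a/4$ levels and gives
$$\mathbb P(n_a\le m)\le e^{-2m}+m\pi e^{-\eta m'}=o(1/a),$$
because $(\log a)^3e^{-\eta\sqrt{\log(a/2)}}\to0$.

If $\ell_a=1$ and $\varepsilon(a)<\Delta_2/2$, arm 1 leads throughout epoch $a$. The expected number of pulls made under a suboptimal leader is therefore at most
$$\sum_{a=2^i\le T}3Ka\,\big[\mathbb P(\ell_a\ne1)+\mathbb P(\varepsilon(a)\ge\Delta_2/2)\big]=o(\log T).$$

**Duels against arm 1.** Fix $k\ne1$ and $y\in(\mu_k,\mu_1)$. An unforced win of arm $k$ with $b$ rewards requires $S_{k,b}\ge by$, or $B_{1,v}(b)\le by$ for some $v\le T$. Each $b$ accounts for at most one pull, so the expected number of these pulls is at most
$$\sum_{b\ge1}\Big(e^{-b\,\mathrm{kl}(y,\mu_k)}+\min\big(1,Te^{-b\,\mathrm{kl}(y,\mu_1)}\big)\Big)=\frac{\log T}{\mathrm{kl}(y,\mu_1)}+O(1).$$
Since $F_T=o(\log T)$, letting $y\downarrow\mu_k$ finishes the proof. ∎

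## C. Lower Bounds on the Regret

Let $\Phi$ be the standard normal distribution function.

### C.1 Proof of Theorem 3

By (1), we may assume that $K$ exceeds a large absolute constant. In particular $T\ge8K$. Let $a$ be the power of two in $(T/8,T/4]$, and set
$$n=\lceil4a/K\rceil\le5a/K,\qquad L_j=\lfloor2^{-j}n\rfloor,\qquad x_j=\tfrac1{10}\sqrt{j+\log K}.$$
Below, $j\ge0$ ranges over the indices with $L_j\ge1$. Take $\mu_1=\Delta=x_0/\sqrt n\le1$ and $\mu_k=0$ for $k\ne1$.

Call an arm $k\ne1$ *regular* if $S_{k,b}\ge-x_j\sqrt{L_j}$ for all $j$ and all $b\le L_j$. By Doob's inequality, this fails with probability at most $\sum_je^{-x_j^2/2}\le CK^{-1/200}$.

Call a level $v$ *$j$-low* if $B_{1,v}(b)\le-x_j\sqrt{L_j}$ for all $b\in(L_{j+1},L_j]$. Since $L_j\Delta\le x_j\sqrt{L_j}$, the following two independent events together make $v$ $j$-low:

- the centered block sum at length $L_{j+1}+1\ge L_j/2$ is at most $-(2x_j+2)\sqrt{L_j}$;
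- it then rises by at most $2\sqrt{L_j}$ up to length $L_j$.

A level $v>a$ is therefore $j$-low with probability at least
$$\tfrac12\Phi\big(-\sqrt2(2x_j+2)\big)\ge ce^{-16x_j^2}=c\,(Ke^j)^{-0.16}.$$

Place in $(a,2a]$ disjoint stretches of $\lfloor2^{-j/2}a/4\rfloor$ levels, in decreasing order of $j$. Stretch $j$ contains at least $\lfloor K2^{j/2}/20\rfloor$ disjoint blocks of length $L_j$. The probability that some stretch $j$ has no $j$-low level is thus at most $\sum_j\exp(-cK^{0.84}e^{0.18j})$. For large $K$, with probability at least $1/2$, every stretch $j$ has a $j$-low level and at least $K/2$ arms are regular.

On this event, suppose that the suboptimal arms receive at most $a$ of the first $T$ pulls. Then arm 1 leads at all levels in $(a,2a]$, and these levels end before time $T$. In the last round of a $j$-low level, a regular arm cannot have its number of pulls in $(L_{j+1},L_j]$, since it would win. Going through the stretches in order, every regular arm gets more than $n$ pulls. This gives more than $Kn/2\ge2a$ suboptimal pulls, a contradiction.

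Hence $\mathcal R_T\ge a\Delta/2\ge c\sqrt{KT\log K}$. ∎

### C.2 Proof of Theorem 5

Put $m=m_T$ and $\Lambda=\log T$. If $m>T/\Lambda^{10}$, the result follows from (1). Otherwise take $\mu_1=\Delta=1/\sqrt{m\Lambda}$ and $\mu_2=0$.

Cover $\{1,\dots,m\}$ by consecutive disjoint ranges $[h,h+d_h]$, where $d_h=\lfloor h/\Lambda^2\rfloor$. The left endpoints grow by a factor of at least $1+\Lambda^{-2}$, so there are $R\le2\Lambda^3$ ranges. For each left endpoint $h$, define $z_h\in(0,\sqrt{2\Lambda}]$ by $\Phi(-z_h)=h\Lambda^5/T$.

Choose $R$ disjoint stretches of levels in $(T/4,T/2]$, each of length at least $T/(8R)$. Let $N=c_1T/\Lambda^{10}$ for a small absolute constant $c_1$. With $\omega$ as in B.1, consider three events.

1. For every $d$, $\omega(d)\le3\sqrt{d\Lambda}$.
2. For every left endpoint $h$, every stretch contains a level $v$ with $W_{1,v}-W_{1,v-h}\le-z_h\sqrt h$.
3. For every left endpoint $h$ and every $u\in[h,N]$ with $u\equiv h\pmod{d_h+1}$, we have $B_{2,u}(h)>-z_h\sqrt h+15\sqrt{h/\Lambda}$.

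The first event fails with probability $o(1)$, by a union bound. Each stretch contains at least $T/(32\Lambda^3h)$ disjoint blocks of length $h$, so the second fails with probability at most $R^2e^{-\Lambda^2/32}=o(1)$.

For the third, each $h$ involves at most $N\Lambda^2/h$ values of $u$. The normal hazard rate at $t$ is at most $\max(t,0)+1$, so $\Phi(-z_h+15/\sqrt\Lambda)\le C\Phi(-z_h)$. The failure probability is thus at most $CRN\Lambda^7/T\le Cc_1$. For small $c_1$ and large $T$, all three events hold with probability at least $1/2$.

On these events, suppose that arm 2 receives at most $N$ of the first $T$ pulls. Then arm 1 leads at all levels in $(T/4,T/2]$, and these levels end before time $T$. The duel length $\min(N_2,m_r)$ is nondecreasing, so it changes range at most $R-1$ times. In some stretch it therefore stays in a single range $[h,h+d_h]$.

Take the level $v$ of that stretch given by event 2, and consider its last round. By event 1, the leader's block has sum at most
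$$-z_h\sqrt h+3\sqrt{d_h\Lambda}+2h\Delta\le-z_h\sqrt h+5\sqrt{h/\Lambda}.$$
Let $u$ be the largest index in event 3 with $u\le N_2$. Each endpoint of the challenger's block is within $d_h$ of the corresponding endpoint of $(u-h,u]$. By events 1 and 3, the challenger's sum exceeds $-z_h\sqrt h+9\sqrt{h/\Lambda}$. It wins the duel, which is impossible in the last round of a level.

Arm 2 thus has more than $N$ pulls with probability at least $1/2$. For large $T$,
$$\mathcal R_T\ge\frac{N\Delta}{2}\ge\frac{T}{\sqrt m\,\Lambda^{11}}.\qquad∎$$
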